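# Weber's Problem with Attraction and Repulsion in Subquadratic Time under Polyhedral Gauges with Three Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A new facility is to be placed outside the interior of a forbidden region so as to minimize a sum of polyhedral gauge distances to $M$ points in the plane, with real weights of either sign. Nickel and Dudenhöffer reduced this problem to a candidate set of quadratic size. We break the quadratic bound whenever the construction lines and boundary edges come in three classes with few crossings inside each class.

In particular, for an absolute (very small) constant $\varepsilon>0$, an optimal location can be found with $O(M^{2-\varepsilon})$ arithmetic operations if the fundamental directions of all gauges are parallel to three lines and the forbidden region is bounded and convex. For rectilinear distances and a polygonal forbidden region with $n$ edges, $O((M+n)^{2-\varepsilon})$ operations suffice. These algorithms are exact and deterministic. Under the 4-AP hypothesis, neither result extends to all gauges with one more direction.

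**Keywords:** location theory, forbidden regions, geometrical algorithms, fine-grained complexity

# 1 Introduction

Let $Ex_1,\dots,Ex_M\in\mathbb R^2$ be existing facilities. Facility $m$ has a real weight $w_m\ne0$ and a polyhedral gauge $\gamma_m$ whose unit ball has $G(m)\le G$ extreme points. Given a forbidden region $\mathcal R$, we consider

$$\min_{X\in\mathcal F} f(X),\qquad f(X):=\sum_{m=1}^M w_m\gamma_m(X-Ex_m),\qquad \mathcal F:=\mathbb R^2\setminus int(\mathcal R).$$

Positive weights attract the new facility and negative weights repel it, so $f$ may have quadratically many local minima.

Earlier algorithms fall into two groups. The first consists of convergent global optimization methods such as [7] and [8]. The second reduces the problem to finitely many candidates. In this way Nickel and Dudenhöffer [17] obtained the bound $O(M^3G^3)$ for convex $\mathcal R$, the bound $O(M^2\log M)$ for the restricted rectilinear problem, and candidate sets for polygonal $\mathcal R$. Updating $f$ along each construction line lowers the first bound to $O(M^2G^2\log(MG))$, which we regard as folklore. The later methods of [19] and [14] work with the subdivision induced by the attracting or by the repelling facilities alone. These subdivisions can still have quadratic size. Apart from the separable unrestricted rectilinear problem, we know of no earlier worst-case exponent below two for the cases considered here.

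In contrast, we find the best candidate without listing the candidates. The main result is Theorem 4.1. The table shows what we prove when all fundamental directions are parallel to $D$ lines.

| $D$ | $\mathcal R$ empty, or bounded and convex | $\mathcal R$ polygonal with $n$ edges |
|---|---|---|
| 2 | $O(M\log M)$ | $O((M+n)^{2-\varepsilon})$ |
| 3 | $O(M^{2-\varepsilon})$ | hard |
| 4 | hard | hard |

"Hard" means that, for a suitable norm, an exponent below two would refute the 4-AP hypothesis of [9]. Thus we do not beat the quadratic bound for all gauges, and under that hypothesis this cannot be done. We compute one optimal location, since there may be quadratically many.

Both entries containing $\varepsilon$ include 3SUM as a special case. Truly subquadratic algorithms for 3SUM have been known only since the work of Alman and Vassilevska Williams [1]; see also [4] and [11] for real inputs. Our algebraic tool, Lemma 3.1, is their method, which rests on an identity of Schönhage [18]. We prove the version we need and claim no novelty for it.

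Several other ideas are borrowed as well:

- splitting the input into small blocks, as in [13] and [2];
- replacing real comparisons by counting queries, as in [5];
- writing a geometric relation as a low-rank matrix plus few corrections, as in [15];
- point location by sampling [16], derandomized by fixing a seed bit by bit [3].

What we add is a way to optimize over an implicit set of crossings. It handles the products of weights and coordinates in $f$, which have no counterpart in 3SUM, as well as asymmetric gauges and forbidden regions. The lower bound follows Fischer's use of arithmetic progressions in geometry [10].

Section 2 fixes the terminology. Section 3 solves the problem inside a triangle crossed by three families of chords. Section 4 contains the main theorem and the lower bound. Section 5 gives better bounds for two special cases, and Section 6 concludes.

# 2 Definitions and basic concepts

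## 2.1 About the model

In the classification used in [17], our problem is $1/P/\mathcal R,w_m\gtrless0/\gamma_m/\sum$. To *solve* it means to return an optimal location or to report that $f$ is unbounded below on $\mathcal F$. We count arithmetic operations and comparisons on real numbers, together with the usual operations on indices of logarithmic length.

A *polygonal region* is a closed set $\mathcal R\ne\mathbb R^2$ whose boundary consists of $n$ bounded edges. The edges meet only in common endpoints, and each has $int(\mathcal R)$ on exactly one side. The region may be empty, be disconnected, have holes, or be the outside of a polygon.

A bounded convex region is taken to be closed, and we assume that its intersection with a line can be computed in constant time.

## 2.2 About the construction lines

The *construction lines* of facility $m$ are the halflines from $Ex_m$ in the directions of the extreme points of its unit ball. The function $\gamma_m(X-Ex_m)$ is affine on each cone between consecutive halflines. The gauges *have $D$ directions* if all construction lines are parallel to $D$ fixed lines. For example, $l_1$ has two directions, while a hexagonal norm or a gauge with a triangular unit ball has three.

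For polygonal $\mathcal R$, the construction lines and the edges of $\mathcal R$ are called *segments*. We write

$$N:=\sum_m G(m),\qquad S:=N+n.$$

Two segments *cross* if they are not parallel and their relative interiors meet. A *node* is an endpoint or a crossing point. Part b) of the next lemma is the discretization of [17].

**Lemma 2.1.** *Let $\mathcal R$ be polygonal.*

**a)** *In time $O(S\log S)$ one can decide whether $f$ is bounded below on $\mathcal F$, and find an open box $B$ containing all nodes.*

**b)** *If $f$ is bounded below on $\mathcal F$, any feasible point can be replaced in time $O(S)$ by a feasible node of no larger value.*

**Proof.** a) Either $\mathcal F$ or $\mathcal R$ is bounded, and only the second case needs a test. The difference between $f$ and the positively homogeneous function $\sum_m w_m\gamma_m$ is bounded. So we check that the latter is nonnegative in the directions of all construction lines, visiting them in angular order.

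The leftmost intersection of a set of distinct nonvertical lines is formed by two lines that are neighbours in their order at $x=-\infty$. The other three extremes are found in the same way. Together with the endpoints they determine $B$.

b) If the point lies on no segment, take the maximal horizontal open interval around it that meets no segment. This interval is feasible and $f$ is affine on it. It is not a whole line, because it lies in a pointed cone of facility 1. As $f$ is bounded below, it has an endpoint of no larger value.

If the point lies on a segment and is not a node, apply the same argument to the maximal node-free interval around it on that segment. □

## 2.3 Cuttings

Hyperplanes are counted with multiplicity, and simplices may be unbounded.

**Theorem 2.2 (see [6]).** *Given $k$ hyperplanes in $\mathbb R^d$, with $d$ fixed, and $1\le r\le k$, one can subdivide $\mathbb R^d$ in deterministic time $O(kr^{d-1})$ into $O(r^d)$ simplices, each with its interior met by at most $k/r$ hyperplanes.*

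*The subdivision is the last level of a hierarchy. For a constant $\rho>1$ and $0\le i\le\lceil\log_\rho r\rceil$, level $i$ has $O(\rho^{di})$ simplices, each with its interior met by at most $k/\rho^i$ hyperplanes. Level $0$ is the whole space, and each simplex above the last level is subdivided into $O(1)$ children.*

A hyperplane *cuts* a relatively open face of a simplex if it meets the face without containing it. It then also meets the interior of the simplex, so the same bounds hold for all faces.

# 3 Solving $1/P/\mathcal R,w_m\gtrless0/\gamma_m/\sum$ in a triangle

Two blocks of $q$ lines have up to $q^2$ crossings. We show that, after preprocessing many blocks together, the best crossing of a pair of blocks inside a query polygon can be found in time $O(q^{1/3})$.

## 3.1 Inner products on demand

**Lemma 3.1 (method of [1]).** *For every $\alpha>0$ there is a $K$ with the following property. If $d\ge2$ and $P\ge d^K$, then $P$ left and $P$ right vectors in $\mathbb R^d$ can be preprocessed in time $O(P^2/d)$ so that the inner product of any left and any right vector can be computed in time $O(d^\alpha)$.*

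**Proof.** Choose $\theta\in(0,1)$ with $(25/\theta)^\theta<4^\alpha$, and then an integer $\kappa$ with $((\kappa-1)/9)^\theta\ge5$. Put

$$\mu=\lceil\log_4d\rceil,\qquad L=\kappa\mu,\qquad j_0=\lceil\theta\mu\rceil,$$

and pad the vectors to dimension $4^\mu$.

*The identity.* There are seven left variables: the outer ones $x_1,x_2,x_3$ and the inner ones $p_{ij}$, $i,j\le2$. The right variables are likewise $y_1,y_2,y_3$ and $r_{ij}$, $i,j\le2$. Extend $p$ and $r$ to $3\times3$ matrices by

$$p_{i3}=0,\quad p_{3j}=-p_{1j}-p_{2j},\qquad r_{3j}=0,\quad r_{i3}=-r_{i1}-r_{i2}.$$

The columns of $p$ and the rows of $r$ sum to zero. Hence

$$\sum_{i,j\le3}(x_i+p_{ij})(y_j+r_{ij})-\Big(\sum_ix_i\Big)\Big(\sum_jy_j\Big)=\sum_{i,j\le2}p_{ij}r_{ij}.\tag{3.1}$$

Index the ten products on the left by $\Omega=\{1,2,3\}^2\cup\{0\}$. Let $A_\omega(a)$ be the coefficient of the variable $a$ in the left factor of product $\omega$, including the minus sign for $\omega=0$. Define $A'_\omega(b)$ similarly for the right factor.

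*Encoding.* Divide the vectors on each side into groups of $3^{L-\mu}$, and the groups into bundles of $\nu=\lfloor\binom L\mu^{1/2}\rfloor$. For large $K$, padding to full bundles at most doubles $P$. Fix distinct $\mu$-element sets $Q(g,g')\subseteq\{1,\dots,L\}$ for $1\le g,g'\le\nu$.

A left bundle is stored in an array $U$ indexed by the words of length $L$ in the left variables. If the inner letters of a word occupy exactly the positions $Q(g,g')$, its outer letters select a vector of group $g$ and its inner letters select a coordinate of that vector. All other entries are zero. A right bundle is stored in an array $V$ in the same way, using group $g'$.

For all $\omega\in\Omega^L$ compute

$$\hat U(\omega)=\sum_aU(a)\prod_{t=1}^LA_{\omega_t}(a_t),\qquad \hat V(\omega)=\sum_bV(b)\prod_{t=1}^LA'_{\omega_t}(b_t).$$

Over all bundles this takes time $P\,2^{O(L)}$, which is $O(P^2/d)$ for large $K$.

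Fix a left and a right bundle. For a word $\sigma$ over $\Omega\cup\{*\}$, let $\Sigma(\sigma)$ be the sum of $\hat U(\omega)\hat V(\omega)$ over all $\omega$ obtained by filling in the stars.

Suppose $\sigma$ has stars exactly on $Q=Q(g,g')$ and pairs $(i_t,j_t)$ elsewhere. By (3.1), a product $U(a)V(b)$ contributes to $\Sigma(\sigma)$ only if $a$ and $b$ have matching inner letters throughout $Q$. Nonzero entries have exactly $\mu$ inner letters, so all letters outside $Q$ are outer, and they must be $x_{i_t}$ and $y_{j_t}$. Each such product has coefficient one. Thus $\Sigma(\sigma)$ is the inner product of vector $(i_t)$ of group $g$ and vector $(j_t)$ of group $g'$.

*The table.* For each pair of bundles, store $\Sigma(\sigma)$ for all words that have at most $\mu-j_0$ letters from $\{0,*\}$ and no $0$ after a star. This set of words is closed under replacing the first star by a letter of $\Omega$. So each entry is a single product or a sum of ten other entries, and it costs $O(L)$ time in a trie.

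Let $c_i=\binom Li9^{L-i}$. For $1\le i\le\mu$ we have $c_{i-1}/c_i=9i/(L-i+1)\le9/(\kappa-1)$. The number of entries is therefore

$$\sum_{i\le\mu-j_0}(i+1)c_i\le(\mu+1)^2\,5^{-\mu}c_\mu.$$

A pair of bundles accounts for $\nu^29^{L-\mu}\ge c_\mu/4$ pairs of vectors. Hence all tables are built in time $O(P^2\mu^35^{-\mu})=O(P^2/d)$.

*Queries.* Start with the word for the required inner product and recursively expand its first star. Once $j_0$ stars have been replaced by pairs, use the table. If the stars run out earlier, multiply an entry of $\hat U$ by one of $\hat V$. The recursion has at most

$$(\mu+1)\sum_{j\le j_0}\binom\mu j9^j\le(\mu+1)(25/\theta)^{\theta\mu+1}$$

calls, each costing $O(L)$. By the choice of $\theta$, the total is $O(d^\alpha)$. □

## 3.2 Sign conditions on demand

Consider left and right *objects*, each a list of real numbers, and fix a constant $c$. A *test* is the indicator that a given polynomial has a given sign ($-$, $0$ or $+$). The polynomial has degree at most $c$ and involves at most $c$ specified entries of each of the two objects. A *score* is a linear combination of at most $q^c$ products of at most $c$ tests. Its formula is the same for every pair of objects.

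**Lemma 3.2.** *For every $c$ there is a $K$ with the following property. Given $P\ge q^K$ objects on each side and at most $q^c$ scores, preprocessing in time $O(P^2)$ allows any of the scores to be evaluated on any pair in time $O(q^{1/4})$.*

**Proof.** Consider one product of tests. Map each left object to the vector of all monomials of degree at most $c$ in the entries involved. This vector has bounded dimension, and for each right object the polynomials become at most $c$ affine functions of it. Apply Theorem 2.2 with $r=q^{2c+1}$ to the zero sets of the nonconstant functions, padded to $cP$ hyperplanes. Assign each left object to one relatively open face containing its image.

Form vectors indexed by the faces. A left object receives the indicator vector of its face. A right object receives a one at every face which none of its hyperplanes cuts and on which all its tests hold, and a zero elsewhere.

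The inner product equals the product of tests unless a hyperplane of the right object cuts the face of the left object. There are at most $cP^2/r$ such pairs. We list them and compute their corrections directly. All this takes time $Pq^{O(1)}+O(P^2/r)$.

Concatenate the vectors for the products in a score, multiplying the left ones by their coefficients. The score becomes an inner product in dimension $d=q^{c'}$, for a constant $c'\ge c$, plus a correction. All scores together have $O(q^{2c}P^2/r)=O(P^2/q)$ corrections, which we store in one search tree per pair of objects.

Finally, apply Lemma 3.1 with $\alpha=1/(4c')$ to each score. For large $K$ the total time is $O(P^2)$. □

## 3.3 Searching a pair of blocks

A *block* is a list of $q$ items, each consisting of the equation of a line and an affine function. Dummy items with all six coefficients zero are allowed.

Fix a left and a right block, and let $e\in E:=\{1,\dots,q\}^2$ select one item from each. Let $d_e$ be the determinant of the normals of the two lines. If $d_e\ne0$, let $X_e$ be their intersection point and $h_e$ the sum of the two affine functions at $X_e$. Put

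$$v_e=d_e^2\,(1,X_e,h_e)\in\mathbb R^4,$$

and $v_e=0$ if $d_e=0$. By Cramer's rule, $v_e$ is a polynomial of bounded degree in the coefficients of the two items.

**Lemma 3.3.** *There is a constant $K$ with the following property. Let $q$ be a sufficiently large power of two, and let $P\ge q^K$ blocks be given on each side. After preprocessing in time $O(P^2)$, the following query takes time $O(q^{1/3})$.*

*The input is a pair of blocks, an affine function $\ell$, and a set $\Delta\subseteq\mathbb R^2$ defined by prescribing the signs of at most nine nonconstant affine functions. The output is an $e$ minimizing $h_e+\ell(X_e)$ subject to $d_e\ne0$ and $X_e\in\Delta$, if one exists.*

**Proof.** Put $s=q^{1/200}$ and $\lambda=17600$. A *description* is a list of at most $\lambda$ expressions $\det(\,\cdot\,,u_1,u_2,u_3)$ together with a set of admissible sign vectors. Each $u_i$ is a unit coordinate vector or a vector $v_{e'}$, specified by its index $e'$. For a given pair of blocks, the description defines the set of all $e$ for which $v_e$ yields an admissible sign vector. There are $O(q^{6\lambda})$ descriptions.

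*Step 1: sampling.* Given a description of $Z\ne\emptyset$, we compute $Y\subseteq Z$ with $|Y|\le3s^4$ such that

$$Z'\subseteq Z\text{ has a description and }Z'\cap Y=\emptyset\quad\Longrightarrow\quad|Z'|<|Z|/s.\tag{3.2}$$

Let $j\ge0$ be least with $2^{-j}|Z|<2s^4$. If $j=0$, take $Y=Z$. Otherwise $2^{-j}|Z|\ge s^4$, and we proceed as follows.

Put $t=100(6\lambda+1)$ and identify $E$ with the field of $q^2$ elements. A *seed* $\zeta$ is a polynomial of degree less than $2t$ over this field, so it has $O(\log q)$ bits. Let $E_\zeta$ consist of those $e$ for which the first $j$ bits of $\zeta(e)$ vanish. For a uniform seed, the events $e\in E_\zeta$ are $2t$-wise independent and have probability $2^{-j}$. Define

$$\Phi(\zeta)=\sum_{Z'}\Big(|Z\cap Z'\cap E_\zeta|-2^{-j}|Z\cap Z'|\Big)^{2t},$$

with one summand for each description.

Expand a summand into products of centred indicators. A product in which some index occurs exactly once has mean zero. The products with $i\le t$ distinct indices contribute $O((2^{-j}|Z|)^i)$. Hence the mean of $\Phi$ is

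$$O(q^{6\lambda}s^{4t})=O(s^{6t}/q),$$

which is less than $s^{6t}$ for large $q$.

Fix the bits of $\zeta$ one at a time without increasing the conditional mean. For the resulting seed, every difference in $\Phi$ has absolute value less than $s^3$. Thus $Y=Z\cap E_\zeta$ has at most $3s^4$ elements and satisfies (3.2).

This procedure needs $|Z|$ and the conditional means. To list $Y$ by binary search, it also needs the sizes of $Z\cap E_\zeta$ within intervals of indices, where $E_\zeta=E$ if $j=0$. Membership of a fixed $e$ in a described set is a polynomial of bounded degree in tests. So all these quantities are scores, for a suitable constant $c$.

Their formulas depend only on a description, on $j$, on a prefix of the seed and on an interval. There are therefore $q^{O(1)}$ of them, and we can write them all out in advance in time $q^{O(1)}$. We preprocess them by Lemma 3.2. Then $Y$ is found in time $O(s^4q^{1/4}\log q)$.

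*Step 2: describing a halfspace.* Given $\xi\in\mathbb R^4\setminus\{0\}$, we express the sign of $\langle v_e,\xi\rangle$, for all $e$ at once, through the signs of at most 1600 determinants.

Start with $Z=E$ and compute $Y$. Let $\mathcal U$ consist of the vectors $v_e$, $e\in Y$, and the four unit vectors. Let $\Gamma$ be the cone of all $\xi'$ such that, for each $u\in\mathcal U$, the number $\langle u,\xi'\rangle$ is zero or has the sign of $\langle u,\xi\rangle$.

This polyhedral cone contains $\xi$ and lies in an orthant. By Carathéodory's theorem, $\xi$ is a positive combination of at most four generators $\xi_i$ of its extreme rays. Each $\xi_i$ is orthogonal to three independent members of $\mathcal U$, so after scaling

$$\langle\,\cdot\,,\xi_i\rangle=\pm\det(\,\cdot\,,u_1,u_2,u_3).$$

Exhaustive search finds the $\xi_i$ in time $O(|\mathcal U|^{12})=O(s^{48})$.

Let $Z'$ consist of those $e\in Z$ for which both a positive and a negative value occur among the $\langle v_e,\xi_i\rangle$. On $Z\setminus Z'$, the signs of these values determine the sign of $\langle v_e,\xi\rangle$. By the definition of $\Gamma$, the set $Z'$ misses $Y$, so $|Z'|<|Z|/s$.

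Repeat with $Z'$ in place of $Z$. Each round adds at most four determinants. Since $s^{400}=q^2$, nothing remains after 400 rounds.

*Step 3: minimizing.* The conditions $d_e\ne0$ and $X_e\in\Delta$ prescribe the signs of at most ten linear forms in $v_e$. Step 2 gives a description of the set $Z_0$ that they define. If $Z_0$ is empty, we stop.

Otherwise start with $Z=Z_0$, compute $Y$, and let $z$ be the best objective value on $Y$. Replace $Z$ by

$$\{e\in Z_0:h_e+\ell(X_e)<z\}.$$

This involves one further linear form, so Step 2 describes it with at most $11\cdot1600=\lambda$ determinants. It is a subset of $Z$ that misses $Y$. By (3.2) it is empty after at most 400 rounds, and the last value of $z$ is the minimum.

There are $O(1)$ rounds in all, so the query time is $O(s^4q^{1/4}\log q+s^{48})=O(q^{1/3})$. □

## 3.4 Three families of chords

A *chord* of a bounded open triangle $T$ is a nonempty intersection of $T$ with a line. A *jump* along a chord is a function that is affine on one open side of the chord and zero elsewhere.

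**Theorem 3.4.** *There is a constant $\eta\in(0,1)$ with the following property. Let at most $k$ chords of $T$ be given in three colours, with no crossing between chords of the same colour. Let $F$ be the sum of an affine function and one jump along each chord. Then a crossing point with the least value of $F$, if there is one, can be found in time $O(k^{2-\eta})$.*

**Proof.** Write $F=F_1+F_2+F_3$ according to the colours, adding the affine function to $F_1$. From now on, coinciding chords of one colour count as a single chord.

Each chord cuts off a triangle at some corner of $T$, and we assign it to one such corner. The chords with a given colour and corner cut off nested triangles, so they form a linearly ordered *chain*. Each colour has three chains.

A *face* of colour $i$ is a chord of that colour or a component of $T$ minus these chords. It is determined by its position in the three chains. Thus it is defined by at most nine sign conditions, including three for $T$. The function $F_i$ is affine on each face. After sorting the chains and forming prefix sums, its formula on the face containing a given point is available in time $O(\log k)$.

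It suffices to treat the crossings of two chains of different colours, say 1 and 2. Take $K$ from Lemma 3.3 and let $q$ be the largest power of two with $q^{K+1}\le k$. We may assume that $k$ is large. Attach to each chord the affine function of its own colour on that chord. Divide both chains into blocks of $q$ consecutive chords, pad to $P=\lceil k/q\rceil$ blocks, and apply the preprocessing of Lemma 3.3.

Call the first chord of a block its *separator*. The *strip* of a block is the part of $T$ from its separator, inclusive, to the next separator, exclusive. The last strip extends to the boundary of $T$. The strips of a chain are disjoint, and each contains the chords of its block.

Overlay the $O(k/q)$ separators with the chords of colour 3. Every crossing involves a separator, so the overlay has $O(k^2/q)$ vertices, edges and regions. A plane sweep constructs it in time $O((k^2/q)\log k)$. Each of its relatively open parts lies in one face $\Delta$ of colour 3 and in at most one strip of each chain. Binary search yields a list of $O(k^2/q)$ triples, each consisting of two blocks and a face.

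For each triple, ask the query of Lemma 3.3 with $\ell=F_3|_\Delta$. If $X_e\in\Delta$, then $X_e$ is a crossing in $T$ and $h_e+\ell(X_e)=F(X_e)$. Conversely, every crossing of the two chains belongs to a listed triple. So the best answer is the required point. The time is

$$O\big(P^2+(k^2/q)(q^{1/3}+\log k)\big)=O(k^2/\sqrt q),$$

and we may take $\eta=1/(2K+2)$. □

# 4 Solving $1/P/\mathcal R,w_m\gtrless0/\gamma_m/\sum$

Throughout this section, $\varepsilon:=\eta/3$.

## 4.1 $\mathcal R$ is a polygonal region

**Theorem 4.1.** *Let the real weights and polyhedral gauges be arbitrary, let $\mathcal R$ be polygonal, and fix $0<\delta\le1$. Suppose the $S$ segments are given in three colours such that $O(S^{2-\delta})$ pairs of equal colour cross. Then the problem can be solved exactly in deterministic time $O(S^{2-\varepsilon\delta})$.*

**Proof.** By Lemma 2.1 we may assume that an optimal node exists and lies in a known open box $B$. Put

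$$\Lambda=1+2\sum_m|w_m|\sup_{X\in B}\gamma_m(X-Ex_m),\qquad F=f+\Lambda\cdot\mathbf 1_{int(\mathcal R)}.$$

The suprema are attained at corners of the box. On $B$, every infeasible point has a larger value of $F$ than every feasible point. It therefore suffices to minimize $F$ on $B$.

A *term* is an affine function times the indicator of a set defined by sign conditions on at most three lines. On $B$, the function $F$ is a sum of $O(S)$ terms. For the gauges we use their half-open cones. For the penalty we triangulate the part of $\mathcal R$ in the box, in time $O(S\log S)$, and use the open triangles and diagonals. Every segment bounds a term, and every node lies on two nonparallel lines belonging to terms.

A term is *active* in an open triangle $T$ if one of its lines meets $T$. The other terms add up to one affine function on $T$.

To *scan* a line in $T$ means to evaluate $F$ at all points of $T\cap B$ where this line meets a nonparallel line of an active term. Along the line, each term is affine on an interval and zero elsewhere. With $a$ active terms, a scan therefore takes time $O((a+1)\log S)$ by sorting.

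**Algorithm 4.1.**

1. Put $k=\lceil S^{\delta/3}\rceil$. Build the hierarchy of Theorem 2.2 for the lines of all terms, with $r=S/k$. Add a last level by clipping to the box and retriangulating.
2. Going down the hierarchy, compute for each triangle its active terms and the sum of the others.
3. In each triangle above the last level, scan the lines bounding its children.
4. Call an open triangle of the last level *clean* if it contains no endpoint of a segment and no crossing of equally coloured segments. Apply Theorem 3.4 to each clean triangle. In every other triangle of this level, scan all lines of the active terms.

**Output:** the best point found, moved to a node by Lemma 2.1 b).

We first check that Theorem 3.4 applies. In a clean triangle every segment that appears is a chord. The chords of one facility are disjoint, and its distance function is an affine function plus one known jump along each of them. The edges of $\mathcal R$ also give disjoint chords. Up to a constant, the penalty is the sum of the jumps that equal $\Lambda$ on their forbidden sides. The remaining affine part of $F$ is found by three evaluations.

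Now consider an optimal node. If it lies in no open triangle of the last level, then it lies in an open triangle of some level and on the boundary of a child, so Step 3 evaluates it. If it lies in a last-level triangle that is not clean, Step 4 evaluates it. In a clean triangle it is a crossing, and Theorem 3.4 returns a point at least as good. The output is therefore optimal.

Level $i$ has $O(\rho^{2i})$ triangles with $O(S/\rho^i)$ active terms each. Hence Steps 1–3 take time $O((S^2/k)\log S)$. Cleanness is tested within the same bound, by sorting the chord ends around each triangle.

At most $O(S+S^{2-\delta})=O(S^2/k^3)$ triangles are not clean, and each costs $O(k^2\log S)$. The $O(S^2/k^2)$ clean triangles cost $O(k^{2-\eta})$ each. The total is

$$O\big((S^2/k)\log S+S^2k^{-\eta}\big)=O(S^{2-\varepsilon\delta}).\qquad\square$$

## 4.2 $\mathcal R$ is a convex set

**Theorem 4.2.** *Let $\mathcal R$ be bounded and convex, and fix $0<\delta\le1$. If the $N$ construction lines are given in three colours such that $O(N^{2-\delta})$ pairs of equal colour cross, the problem can be solved exactly in deterministic time $O(N^{2-\varepsilon\delta})$.*

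**Proof.** Extend each construction line to a full line and intersect it with $\mathcal R$. Let $\mathcal R'\subseteq\mathcal R$ be the convex hull of these intersections, replaced by the empty set if it has no interior. It has at most $2N$ edges, and its vertices lie on $\partial\mathcal R$.

Give these edges any colour. Each construction line crosses at most two of them, so Theorem 4.1 solves the problem for $\mathcal R'$ in the stated time. The two feasible regions differ by a bounded set, so $f$ is bounded below on both or on neither.

Let $X$ be the returned node. Since $\mathcal R'\subseteq\mathcal R$, it remains to show that $X\notin int(\mathcal R)$. Suppose otherwise. Then $X$ is not a vertex of $\mathcal R'$, which leaves two cases.

**Case 1.** $X$ is a facility or a crossing of two construction lines. Then two nonparallel full lines pass through $X$, and $X$ is interior to both of their intersections with $\mathcal R$. Hence $X\in int(\mathcal R')$, a contradiction.

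**Case 2.** A construction line crosses an edge of $\mathcal R'$ at $X$. Its intersection with $\mathcal R$ lies in $\mathcal R'$ and has points on both sides of that edge. This contradicts the convexity of $\mathcal R'$. □

**Corollary 4.3.** *For arbitrary real weights, the problem can be solved exactly and deterministically in time*

**a)** *$O(M^{2-\varepsilon})$ if the gauges have three directions and $\mathcal R$ is empty or bounded and convex;*

**b)** *$O((M+n)^{2-\varepsilon})$ if the gauges have two directions and $\mathcal R$ is polygonal;*

**c)** *$O(N^{2-\varepsilon})$ for arbitrary polyhedral gauges if the facilities occupy at most three sites and $\mathcal R$ is empty or bounded and convex.*

**Proof.** Take $\delta=1$. In a) and b) we have $N\le6M$ and colour by direction. In b) the edges of $\mathcal R$ receive the third colour. In c) we colour by site. □

**Remark.** The gauges may be asymmetric and may differ between facilities. In an instance of size $S$, we may also add facilities with arbitrary polyhedral gauges and $O(S^{1-\delta})$ construction lines in total, where $S=N$ for convex $\mathcal R$. They create $O(S^{2-\delta})$ crossings, so the exponent becomes $2-\varepsilon\delta$.

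## 4.3 Four colours

The *4-AP hypothesis* ([9], see also [10]) states that for no $\beta>0$ can one decide in time $O(U^{2-\beta})$ whether a set $A\subseteq\{1,\dots,U\}$ contains a nonconstant arithmetic progression of length four. We read it in the machine model of the location algorithm under consideration. The reduction below uses only numbers with $O(\log U)$ bits.

Let $\phi_i(x,y)=x+iy$.

**Theorem 4.4.** *Under the 4-AP hypothesis, neither of the following problems can be solved in time $O((M+n)^{2-\beta})$ for any $\beta>0$:*

**a)** *all facilities use the norm $\sum_{i=0}^3|\phi_i|$, and $\mathcal R=\emptyset$;*

**b)** *all facilities use the norm $\sum_{i=1}^3|\phi_i|$, and $\mathcal F$ is a simple polygon.*

*In both cases four colours suffice to avoid all crossings of equal colour.*

**Proof.** For each binary digit and each of its two values, let $A_0$ consist of the elements of $A$ with that digit value. Put $A_1=A\setminus A_0$ and $A_2=A_3=A$, and discard the choices in which a set is empty. A nonconstant progression exists exactly if, for one of these $O(\log U)$ choices, some $X$ satisfies $\phi_i(X)\in A_i$ for all $i$.

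Let $J=\{0,1,2,3\}$ in a) and $J=\{1,2,3\}$ in b). The set

$$C=\{X:0\le\phi_j(X)\le U\text{ for all }j\in J\}$$

is a parallelogram. For $i\in J$ and $0\le c\le U$, two facilities of weight $1/2$ at $(c-iU,U)$ and $(c+iU,-U)$ contribute

$$p_{i,c}(X)=\sum_{j\in J}\max\{|\phi_j(X)-c|,\ |j-i|U\}.$$

This is at least $|\phi_i(X)-c|+U\sum_{j\in J}|j-i|$, with equality on $C$.

Up to an additive constant, $\operatorname{dist}(t,A_i)$ equals $\sum_{a\in A_i}|t-a|-\sum_c|t-c|$, where $c$ runs through the midpoints of consecutive elements of $A_i$. Thus $O(\sum_i|A_i|)$ facilities produce an $O(U)$-Lipschitz function which on $C$ equals

$$\sum_{i\in J}\operatorname{dist}(\phi_i(X),A_i)$$

plus a known constant.

The function $\sum_{i\in J}(p_{i,0}+p_{i,U})$ is constant on $C$. Outside $C$ it exceeds that constant by at least $2\sum_{i\in J}\operatorname{dist}(\phi_i(X),[0,U])$, which is at least a fixed positive multiple of $\operatorname{dist}(X,C)$. Add this function with a sufficiently large weight of order $U$. The resulting objective satisfies $f\ge z_0$ for a known $z_0$, with equality exactly where $\phi_i(X)\in A_i$ for all $i\in J$. This proves a).

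For b), let $\mathcal F$ be a comb whose vertical teeth $|x-a|\le1/4$, $a\in A_0$, span the height of $C$ and are joined above $C$. If $f(X)=z_0$, then $X\in C$ and $\phi_0(X)=2\phi_1(X)-\phi_2(X)$ is an integer. Such a point is feasible exactly if $\phi_0(X)\in A_0$. □

**Remark.** With $J=\{1,2,3\}$ and no comb, the construction decides whether three integer sets contain a solution of $a_1+a_3=2a_2$, which is 3SUM. The same holds for $J=\{1,2\}$ with the comb. So the problems in Corollary 4.3 a) and b) contain 3SUM. For $A_i=\{1,\dots,U\}$ they have $\Theta(M^2)$ isolated minimizers.

# 5 The rectilinear and the hexagonal case

## 5.1 Two directions and a convex forbidden region

An elementary argument improves the bound $O(M^2\log M)$ of [17, Algorithm 5.3].

**Theorem 5.1.** *If the gauges have two directions and $\mathcal R$ is empty or bounded and convex, the problem can be solved in time $O(M\log M)$.*

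**Proof.** First test boundedness. After a linear change of coordinates, each unit ball has one extreme point on each half-axis. Hence $f(x,y)=f_1(x)+f_2(y)$, where $f_1$ and $f_2$ are piecewise linear with at most $M$ breakpoints. Compute their values at the breakpoints, together with the prefix and suffix minima.

By the proof of Theorem 4.2, some optimal point lies on one of the $2M$ axis-parallel lines through the facilities. The feasible part of such a line is the whole line or two halflines. On each, the minimum is found in time $O(\log M)$ from the endpoint, if there is one, and a prefix or suffix minimum. □

## 5.2 Hexagonal norms with unit weights

For this case an explicit exponent follows from two known results.

- Integer 3SUM on $r$ polynomially bounded numbers has a randomized algorithm with running time $O(r^{1.921})$ [20].
- Fix a Boolean combination of linear inequalities with integer coefficients. Deciding whether three lists of $r$ polynomially bounded integer vectors contain a satisfying triple reduces to integer 3SUM with polylogarithmic overhead [12].

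**Theorem 5.2.** *Let all facilities use one fixed hexagonal norm with rational extreme points. Let $w_m=\pm1$, let the coordinates be integers bounded by a polynomial in $M$, and let $\mathcal R=\emptyset$. Then the problem can be solved with high probability in time $O(M^{1.922})$.*

**Proof.** By Lemma 2.1 we may assume that an optimal node exists. The norm is a sum of the absolute values of three rational linear forms. Suitable multiples $t_1,t_2,t_3$ of these forms have integer coefficients and sum to zero. A positive multiple of $f$ is then

$$\psi_1(t_1)+\psi_2(t_2)+\psi_3(t_3),\qquad \psi_i(t)=c_i\sum_mw_m|t-t_i(Ex_m)|,$$

with fixed positive integers $c_i$. Call the numbers $t_i(Ex_m)$ breakpoints. The slopes of $\psi_i$ are integers and have total variation $O(M)$.

At an optimal node at least two coordinates are breakpoints. We try all three choices, say $t_1$ and $t_2$. If $t_3$ is also a breakpoint, we must minimize the sum of the values over triples of breakpoints with sum zero.

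Otherwise $t_3$ is interior to an interval $[l,l']$ on which $\psi_3(t)=\sigma t+b$. Optimality gives

$$\psi_i'(t_i-)\le\sigma\le\psi_i'(t_i+)\qquad(i=1,2).$$

For each slope $\sigma$ and for $i=1,2$, list the pairs $(t,\psi_i(t)-\sigma t)$ at the breakpoints satisfying this condition. As a third list take the triples $(l,l',b)$ of slope $\sigma$, truncating unbounded intervals at a sufficiently large polynomial bound. By the bound on the variation, all these lists have total size $O(M)$. For each $\sigma$ we must minimize

$$(\psi_1(t_1)-\sigma t_1)+(\psi_2(t_2)-\sigma t_2)+b\quad\text{subject to}\quad l\le-t_1-t_2\le l'.$$

Subproblems of size at most $M^{1/4}$ are solved by trying all triples, in total time $O(M^{3/2})$. For the others, binary search on the value and halving of the lists reduce the task to $O(\log M)$ decisions of the kind covered by [12]. Each decision is repeated $O(\log M)$ times to control the error. Since the sizes add up to $O(M)$, the total time is $M^{1.921}\log^{O(1)}M$. □

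# 6 Conclusions

For three families of segments with few crossings inside each family, the restricted Weber problem with attraction and repulsion can be solved exactly in truly subquadratic time. For four families this would refute the 4-AP hypothesis. The constant $\varepsilon$ from our proof is far too small to be of practical use, and it would be interesting to bring it closer to the exponent of Theorem 5.2. Theorem 4.4 a) concerns one particular set of four directions. It leaves other sets open, including the one obtained by mixing $l_1$ and $l_\infty$.
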